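\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\ensuremath{\mathbb R}}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\title{\LARGE \bf
An elementary stability proof for circular formations of constant-speed UAVs on trees under ideal tracking
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we give an elementary proof of the main theorem of Garcia de Marina, Sun, Bronz and Hattenberger on circular formations of fixed-wing UAVs with equal constant speeds. The theorem states that their radius controller makes the desired formation locally exponentially stable, provided that the graph is a tree, the gain keeps the radii positive, and every vehicle tracks its commanded circle perfectly. We add up the radius corrections on each side of an edge and apply the Cauchy--Schwarz inequality once. No linearization, eigenvalue or invariance principle is needed. Under the same hypotheses we obtain an explicit decay rate, which holds for all initial phases if solutions are understood in the sense of Carath\'eodory.
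\end{abstract}

\section{INTRODUCTION}
A team of fixed-wing Unmanned Aerial Vehicles (UAVs) can watch over an area by circling it with prescribed angular separations. Such aircraft cannot stop and are best flown at their cruise speed, so the separations have to be corrected by steering alone \cite{sepulchre}. Garcia de Marina, Sun, Bronz and Hattenberger \cite{source} achieve this by sending a vehicle that is ahead of its neighbors to a wider circle, and one that is behind to a tighter circle. Their main result \cite[Theorem 3.4]{source} is that the desired formation is locally exponentially stable if the graph is a tree and the commanded circles, whose radii are kept positive by a bound on the gain, are tracked perfectly.

The proof in \cite{source} is brief, but it delegates two steps. It takes from \cite{guattery} that the incidence matrix $B$ of a tree has trivial kernel, and deduces that $-B^TB$ is Hurwitz. It then computes the Jacobian of the error dynamics and appeals to Lyapunov's indirect method, whose usual proof constructs a quadratic Lyapunov function and estimates a nonlinear remainder. No explicit neighborhood of convergence is obtained.

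Direct arguments are known for related systems. The closest later work that we know is by Vela Calcerrada \emph{et al.} \cite{vela}, who analyze saturated variants of the controller with a Lyapunov function on an explicit region of attraction, and also treat ellipses and unequal speeds. Their analysis combines that function with the monotonicity of the spread of the phases and with $\operatorname{Ker}B=\{0\}$.\footnote{This description rests on the opening sections of \cite{vela} and on excerpts of its stability proofs, which we have not seen in full.} Near the desired formation, the phase dynamics in a rotating frame are also a nonlinear consensus protocol of the kind studied by Wei \emph{et al.} \cite[Theorem 7]{wei}. That theorem gives convergence, without a rate, through a nonsmooth invariance principle.

In this paper we show that the theorem of \cite{source} follows from multiplying two sums. If $\rho_i=r+u_i$ is the radius commanded to vehicle $i$, then $\sum_i\rho_i$ is constant, while $\sum_iu_i^2/\rho_i$ is a constant multiple of the rate at which the squared error decreases. Their product is at least $(\sum_i|u_i|)^2$, and on a tree $\sum_i|u_i|$ controls the error of every edge.

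The tools are classical, and our contribution is the way of combining them. Quadratic functions of the edge errors are standard on trees, where they are used together with the positive definiteness of $B^TB$ \cite{dimarogonas}. Summing over one side of an edge is the usual way of recovering a flow on a tree from its divergence, and the related idea of varying one edge at a time is used for synchronization on the circle in \cite[Section 4.2]{sarlette}. Our use of the Cauchy--Schwarz inequality is the one that bounds the total variation distance by the $\chi^2$ divergence \cite{gibbs}.

The resulting proof has three advantages. First, it is self-contained: apart from Cauchy--Schwarz, it uses only the existence, uniqueness and continuation of solutions of smooth differential equations. Second, the nonlinearity is handled by an exact identity, so there is no Jacobian, remainder or spectrum to examine. Third, with the hypotheses of \cite{source} it gives an explicit rate and an explicit neighborhood. A separate argument, which the theorem does not need, carries the same rate to Carath\'eodory solutions with arbitrary initial phases.

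Section \ref{sec: pre} fixes the notation and the model. Section \ref{sec: cf} recalls the controller and contains all the proofs. In Section \ref{sec: fl} we evaluate the rate for the flight reported in \cite{source}, and Section \ref{sec: con} concludes.

\section{Preliminaries}
\label{sec: pre}

\subsection{Notation}
The $n\geq2$ vehicles are the vertices of a connected undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, with $\mathcal{V}=\{1,\dots,n\}$ and maximum degree $d$. If $\mathcal{G}$ has no cycles, then it is a \emph{tree} and has $n-1$ edges. Each edge is given an arbitrary orientation. The entry $b_{ik}$ of the incidence matrix $B\in\R^{n\times|\mathcal{E}|}$ is $+1$ if $i$ is the tail of edge $k$, $-1$ if $i$ is its head, and $0$ otherwise. We write $B_i$ for the $i$'th row of $B$ and $\|\cdot\|$ for the Euclidean norm. Sums over $i$ run over $\mathcal{V}$ unless another range is shown.

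\subsection{Fixed-wing aircraft's model}
Vehicle $i$ is a unit speed unicycle with position $p_i\in\R^2$, heading $\psi_i$ and steering input $u_{\psi_i}$, i.e.,
\begin{equation}
	\dot p_i=\begin{bmatrix}\cos\psi_i & \sin\psi_i\end{bmatrix}^T,\qquad \dot\psi_i=u_{\psi_i}.
	\label{eq: model}
\end{equation}
The target circle has radius $r>0$ and is centered at the origin. All the vehicles circulate in the same direction, and the \emph{phase} $\theta_i$ is the polar angle of $p_i$ measured in that direction.

\subsection{Trajectory tracking}
In \cite{source} the input $u_{\psi_i}$ is produced by the guiding vector field algorithm of \cite{kapitanyuk}, which steers the vehicle to a commanded circle around the origin. The theorem under study assumes that this tracking is perfect (Assumption \ref{as: tr} below). Hence the expression of $u_{\psi_i}$ plays no role, either in the original proof or in ours.

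\section{Circular formation control}
\label{sec: cf}

\subsection{Problem definition}
Each edge $k$, with tail $i$ and head $j$, is assigned an arbitrary desired angle $z_k^*$. Its error is
\begin{equation}
	e_k\dfb\theta_i-\theta_j-z_k^* \pmod{2\pi},\quad e_k\in(-\pi,\pi].
	\label{eq: e}
\end{equation}
The stacked vector $e$ is called $e_\theta$ in \cite{source}. We have to show that $e=0$ is \emph{locally exponentially stable}, i.e., that there are $a,\lambda,\delta>0$ such that $\|e(t)\|\leq a\exp(-\lambda t)\|e(0)\|$ for all $t\geq0$ whenever $\|e(0)\|<\delta$.

\subsection{Controller and stability}
The controller of \cite{source} commands to vehicle $i$ the circle of radius
\begin{equation}
	\rho_i\dfb r+u_i,\qquad u\dfb k_rBe,
	\label{eq: u}
\end{equation}
described there as the level set $\|p\|^2-r^2=u_i^2+2ru_i$. The gain is subject to the condition \cite[(16)]{source}
\begin{equation}
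	0<\pi k_rd<r,
	\label{eq: gain}
\end{equation}
so that every $\rho_i$ is at least $r-\pi k_rd>0$.

The following lemma is all that we need from the graph, besides its number of edges.
\begin{lemma}
	If $\mathcal{G}$ is a tree, then the corrections in (\ref{eq: u}) satisfy $\sum_iu_i=0$, and $\sum_i|u_i|\geq2k_r|e_k|$ for every edge $k$.
	\label{lem: cut}
\end{lemma}
\begin{proof}
	Deleting edge $k$ splits the tree into a part $\mathcal{S}$ that contains its tail and a part $\mathcal{T}$ that contains its head. Any other edge has both ends in the same part, and it contributes opposite amounts to $u$ at these ends. Therefore
	\begin{equation*}
		\sum_{i\in\mathcal{S}}u_i=k_re_k,\qquad\sum_{i\in\mathcal{T}}u_i=-k_re_k,
	\end{equation*}
	and both claims follow.
\end{proof}

We adopt the ideal tracking hypothesis \cite[Assumption 3.3]{source}.
\begin{assumption}
	At all times each vehicle flies along its commanded circle, and changes of radius are instantaneous. That is,
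	\begin{equation}
		\dot\theta_i=1/\rho_i,\qquad i\in\mathcal{V}.
		\label{eq: theta}
	\end{equation}
	\label{as: tr}
\end{assumption}

As long as no error reaches $\pm\pi$, this gives
\begin{equation}
	\dot e=B^T\dot\theta=\sum_i\frac{B_i^T}{r+k_rB_ie}\dfb f(e),
	\label{eq: edyn}
\end{equation}
which is exactly the system \cite[(17)]{source}. By (\ref{eq: gain}), $f$ is smooth on a neighborhood of the cube $\mathcal{Q}\dfb[-\pi,\pi]^{|\mathcal{E}|}$. We can now prove \cite[Theorem 3.4]{source}, with explicit constants.

\begin{theorem}
	Let $n$ vehicles (\ref{eq: model}) interact over a tree with the controller (\ref{eq: u})--(\ref{eq: gain}), and let Assumption \ref{as: tr} hold. Then $e=0$ is locally exponentially stable for any desired angles $z_k^*$. More precisely, if $\|e(0)\|<\pi$, then for all $t\geq0$
	\begin{equation}
		\|e(t)\|\leq\exp(-\lambda t)\|e(0)\|,\quad\lambda\dfb\frac{4k_r}{n(n-1)r^2}.
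		\label{eq: rate}
	\end{equation}
	\label{th: main}
\end{theorem}
\begin{proof}
	In the ball $\|e\|<\pi$ the error obeys (\ref{eq: edyn}), so $u^T\dot\theta=k_re^TB^T\dot\theta=k_re^T\dot e$. From $u_i=\rho_i-r$ and (\ref{eq: theta}) we have $u_i^2/\rho_i=u_i-ru_i\dot\theta_i$. Since the $u_i$ add up to zero,
	\begin{equation*}
		\sum_i\rho_i=nr,\qquad\sum_i\frac{u_i^2}{\rho_i}=-rk_r\,e^T\dot e.
	\end{equation*}
	By Lemma \ref{lem: cut} and the Cauchy--Schwarz inequality, every edge $k$ satisfies
	\begin{align*}
		4k_r^2e_k^2\leq\Big(\sum_i|u_i|\Big)^2&\leq\Big(\sum_i\rho_i\Big)\Big(\sum_i\frac{u_i^2}{\rho_i}\Big)\\
		&=-nr^2k_r\,e^T\dot e.
	\end{align*}
	Adding over the $n-1$ edges yields
	\begin{equation}
		e^T\dot e=e^Tf(e)\leq-\lambda\|e\|^2,
		\label{eq: key}
	\end{equation}
	so $\exp(2\lambda t)\|e(t)\|^2$ does not increase. The solution thus stays in the compact ball of radius $\|e(0)\|<\pi$, exists for all $t\geq0$, and satisfies (\ref{eq: rate}).
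\end{proof}

The theorem of \cite{source} is now proved, and the rest of the paper is not needed for it.

\begin{remark}
	Condition (\ref{eq: gain}) served only to make the radii positive. For an arbitrary $k_r>0$, the same proof gives (\ref{eq: rate}) whenever $\|e(0)\|<\min\{\pi,r/(k_rd)\}$.
\end{remark}

\begin{remark}
	As a rate valid for all trees on $n$ vertices, $\lambda$ is optimal up to a factor of $\pi^2/4$. Indeed, the smallest positive Laplacian eigenvalue of a path is $2-2\cos(\pi/n)\leq\pi^2/n^2$ \cite{fiedler}. For this tree, the Jacobian $-(k_r/r^2)B^TB$ of $f$ at zero therefore has a mode with rate less than $\pi^2\lambda/4$. For $n=2$ its only rate is exactly $\lambda$. The constant $4/(n(n-1))$ also appears in the linear theory, as the case $D=n-1$ of the lower bound $4/(nD)$ for that eigenvalue in a connected graph of diameter $D$ \cite{mohar}.
\end{remark}

The authors of \cite{source} conjecture that the formation is reached from anywhere in the disc to which the vehicles are confined. Under Assumption \ref{as: tr} the state consists of the phases alone, and the conjecture becomes convergence from all initial phases. The derivation of $e^Tf(e)\leq-\lambda\|e\|^2$ is algebraic and valid on all of $\mathcal{Q}$, so the only remaining issue is that the controller jumps when an error passes through $\pi$. We use \emph{Carath\'eodory solutions}, i.e., locally absolutely continuous phases $\theta(t)\in\R^n$ that satisfy (\ref{eq: e}), (\ref{eq: u}) and (\ref{eq: theta}) for almost every $t$. Their existence will come from a concave potential, an idea in the spirit of \cite{bressan}.

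\begin{proposition}
	Consider a tree, the controller (\ref{eq: u})--(\ref{eq: gain}) and Assumption \ref{as: tr}. For every $\theta(0)$ there is a Carath\'eodory solution on $[0,\infty)$, and every such solution satisfies (\ref{eq: rate}).
	\label{pr: global}
\end{proposition}
\begin{proof}
	We begin with the estimate. Any solution $\theta$ is Lipschitz by (\ref{eq: gain}). So is $W\dfb\|e\|^2$, because $|e_k|$ is the distance from $\theta_i-\theta_j-z_k^*$ to $2\pi\mathbb{Z}$. Fix $t>0$ at which (\ref{eq: theta}) holds and $W$ is differentiable. Since $e_k$ has the least modulus in its class modulo $2\pi$,
	\begin{equation*}
		W(s)\leq\|e(t)+B^T(\theta(s)-\theta(t))\|^2
	\end{equation*}
	for all $s$, with equality at $s=t$. The two sides thus have the same derivative at $t$, and (\ref{eq: key}) gives $\dot W=2e^Tf(e)\leq-2\lambda W$. This holds for almost every $t$, so (\ref{eq: rate}) follows.

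	For the existence, let $P(y)\dfb\sum_i\log(r+k_rB_iy)$, so that $\nabla P=k_rf$. Among the finitely many $y\in\mathcal{Q}$ that are congruent to $e(0)$ modulo $2\pi$, choose one that minimizes $P$. Suppose that $|y_k|=\pi$, and let $y'$ be $y$ with the sign of $y_k$ reversed. This changes two radii, so minimality and the strict concavity of the logarithm give
	\begin{equation*}
		0\leq P(y')-P(y)<-2k_r\,y_kf_k(y).
	\end{equation*}
	Hence $f(y)$ points strictly inwards at every face $|y_k|=\pi$ that contains $y$. The integral curve of $f$ from $y$ therefore lies in the interior of $\mathcal{Q}$ for small $t>0$, and integrating (\ref{eq: theta}) along it gives a local solution. Take a maximal extension of this solution. If it ended at a finite time, then, being Lipschitz, it would have a limit there, and the same construction would continue it. Thus it is defined on $[0,\infty)$.
\end{proof}

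The notion of solution matters here. For $n=2$ and $e(0)=\pi$, Carath\'eodory solutions leave the antipodal configuration in either direction, whereas Filippov's convexification also admits a solution that remains there. In the ball of Theorem \ref{th: main} the solutions are classical and unique.

\section{Guaranteed rate and flight performance}
\label{sec: fl}
We report no new experiments, but (\ref{eq: rate}) can be evaluated for the flight in \cite[Section IV]{source}. That flight used three aircraft on a path graph, with $r=80$ m, $k_r=8$ m/rad and a nominal speed $v=13$ m/s. Condition (\ref{eq: gain}) holds, since $16\pi<80$. A common speed $v$ only rescales time, so the guaranteed rate is
\begin{equation*}
	v\lambda=\frac{13\cdot4\cdot8}{3\cdot2\cdot80^2}\approx0.0108\ \text{s}^{-1}.
\end{equation*}
In the ideal model, $\|e\|$ is thus at least halved every $64$ seconds, whatever the initial phases. The first halving observed in \cite{source} took about $15$ seconds. The comparison is only indicative, because the model omits wind, tracking transients and lost messages.

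\section{Conclusions}
\label{sec: con}
We have proved the stability theorem of \cite{source} under its original hypotheses, namely equal speeds, a tree, the gain condition and ideal tracking. The proof consists of a sum over the two sides of an edge and one application of the Cauchy--Schwarz inequality. It gives the rate $4k_r/(n(n-1)r^2)$ at unit speed, and this rate extends to Carath\'eodory solutions from all initial phases. Like the original theorem, these results do not cover the coupling with the steering dynamics when Assumption \ref{as: tr} is dropped.

\end{document}
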